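\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Ob}{\mathbf{O}}
\newcommand{\step}[1]{\medskip\noindent\textbf{$\bullet$ #1}\par\smallskip}

\begin{document}

\title{\LARGE\bf A moment approach for Temple systems with BV data, and the limits of measure-valued concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marx, Weisser, Henrion and Lasserre compute the entropy solution of a scalar conservation law with a hierarchy of semidefinite programs. Their method rests on a concentration theorem: an entropy measure-valued (mv) solution that starts as a Dirac mass remains one. We extend this theorem, and the convergence of the hierarchy, to one-dimensional $n\times n$ Temple systems with separated characteristic speeds, using entropies of Kruzhkov type. The initial data may have any finite total variation. We also prove a converse. For strictly hyperbolic, genuinely nonlinear systems, concentration holds for BV data near a given state if and only if the system is of Temple class there. The same is true for $2\times2$ systems whose fields are genuinely nonlinear or linearly degenerate. When concentration fails for these systems, a single weak shock generates infinitely many mv solutions satisfying every convex entropy inequality. Finally, we give a Temple system for which concentration fails with a datum that lies in $W^{s,1}_{\rm loc}$ for all $s<1$.
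\end{abstract}

\section{Introduction}

This paper deals with strictly hyperbolic systems of conservation laws in one space dimension,
\begin{equation}\label{pde}
\partial_t y+\partial_x f(y)=0,\qquad y(0,\cdot)=y_0,\qquad y(t,x)\in\R^n.
\end{equation}
For $n=1$, Marx, Weisser, Henrion and Lasserre \cite{MWHL} showed that the entropy solution, shocks included, can be computed by convex optimization without a mesh. We ask for which systems their result remains true.

\textbf{Measure-Valued Solutions} An mv solution assigns to each point $(t,x)$ a probability measure on the states, and satisfies the entropy inequalities on average. Theorem 1 of \cite{MWHL}, which goes back to Kruzhkov \cite{Kr} and DiPerna \cite{DiP}, is an $L^1$ estimate between a scalar entropy mv solution and an entropy solution. It implies \emph{concentration}: Dirac initial measures give Dirac solutions. For systems with a uniformly convex entropy, concentration is known as long as a Lipschitz solution exists \cite{BDS}, which excludes shocks.

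The systems closest to scalar laws are those of Temple \cite{Te}, whose shock and rarefaction curves coincide. They generate continuous semigroups for large data \cite{BaB,BG,Bi}. The uniqueness results known to us concern weak solutions, under an Oleinik condition \cite{BG}, under a strong trace property \cite{CFK}, or for Riemann data \cite{CF}. In the negative direction, convex integration has recently produced non-unique weak solutions of particular one-dimensional systems \cite{Kru}, including $p$-systems subject to one entropy inequality \cite{psys}.

\textbf{Generalized Moment Problem} The conditions defining an mv solution are linear in the measure. They form a Generalized Moment Problem (GMP), which the moment-SOS (sums of squares) hierarchy approximates by semidefinite programs \cite{Las}. Concentration guarantees that the limit of the hierarchy solves \eqref{pde}. Cardoen, Marx, Nouy and Seguin \cite{CMNS} extended \cite{MWHL} to scalar laws with parameters and several space variables. The framework of \cite{KHL} covers systems, but does not rule out a relaxation gap.

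\textbf{Contribution} We prove three things.
\begin{itemize}
\item For Temple systems with separated speeds, concentration holds for all data of bounded variation (Theorem \ref{thm:main}), and the hierarchy converges (Theorem \ref{thm:sdp}). No genuine nonlinearity and no regularity of the mv solution are needed. The $L^1$ estimate also extends, when the waves of different families in the datum interact weakly.
\item The Temple structure is necessary for concentration among genuinely nonlinear systems of any size. It is also necessary among systems with Riemann coordinates whose fields are genuinely nonlinear or linearly degenerate (Theorems \ref{thm:neg} and \ref{thm:iff}). The counterexamples satisfy all convex entropy inequalities at once, and they include gas dynamics.
\item Unlike in the scalar case, bounded variation cannot be dropped: a logarithmic divergence of the variation at one point can destroy concentration (Theorem \ref{thm:rough}).
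\end{itemize}
The proof of Theorem \ref{thm:main} borrows the polygonal approximation of Dafermos \cite{Da}, its use for Temple systems \cite{BaB}, and the idea of weighting an $L^1$ distance by approaching waves \cite{BLY}. An mv solution has no waves to count, so our weights depend on the reference solution alone, and the functional is linear in the measure.

\textbf{Outline} Section \ref{sec:notions} defines the solutions and states the concentration theorem, which is proved in Appendix \ref{app}. Section \ref{sec:gmp} treats the hierarchy. Section \ref{sec:limits} contains the converse results, and Section \ref{sec:concl} lists what remains open.

\textbf{Notation} The flux $f$ is $C^\infty$ on an open set $\Omega\subset\R^n$. The matrix $Df$ has eigenvalues $\lambda_1<\dots<\lambda_n$, unit right eigenvectors $r_i$, and dual left eigenvectors $l_i$. We write $\langle\mu,g\rangle=\int g\,d\mu$, and $[g]$ for the right value minus the left value across a jump. The letter $C$ denotes positive constants.

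\section{Notions of solutions}\label{sec:notions}

\subsection{Entropies and measure-valued solutions}

The integral curves of $r_i$ are called $i$-curves. The field $i$ is \emph{genuinely nonlinear} if $r_i\cdot\nabla\lambda_i$ never vanishes, and \emph{linearly degenerate} if this quantity vanishes identically. It is a \emph{line field} if the $i$-curves are straight, that is, $(Dr_i)r_i=0$.

An \emph{entropy pair} is a pair $(\eta,q)$ of locally Lipschitz functions with $Dq=D\eta\,Df$ a.e. It is convex if $\eta$ is. The relation $dq=\lambda_j\,d\eta$ holds along almost every $j$-curve, hence along all of them by continuity. Between two states of a $j$-curve we therefore have
\begin{equation}\label{along}
[q]-\sigma[\eta]=\int(\lambda_j-\sigma)\,d\eta,\qquad\sigma\in\R.
\end{equation}

\begin{lemma}[Hessian of an entropy]\label{lem:hess}
Let $\eta$ be an entropy and $g_i=g_i(\eta):=D^2\eta(r_i,r_i)$. The following identities hold in the sense of distributions, with smooth coefficients that do not depend on $\eta$.
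\begin{itemize}
\item[(i)] $D^2\eta(r_i,r_j)=0$ for $i\ne j$.
\item[(ii)] If $j$ is a line field and $k\neq j$, then $r_k\cdot\nabla g_j=a_{jk}g_j$.
\item[(iii)] For distinct $i,j,k$, one has $\alpha_ig_i+\alpha_jg_j+\alpha_kg_k=0$, with $\alpha_i=l_i\cdot[r_j,r_k]$ (Lie bracket).
\end{itemize}
\end{lemma}

\begin{proof}
Since $D^2q$ is symmetric, so is $D^2\eta\,Df$, which gives (i). With $\Gamma^m_{ab}=l_m\cdot(Dr_b)r_a$, it follows that for all $i,j,k$
\[
r_k\cdot\nabla\big(D^2\eta(r_i,r_j)\big)=D^3\eta(r_i,r_j,r_k)+\Gamma^j_{ki}g_j+\Gamma^i_{kj}g_i .
\]
For (ii), subtract the identities with indices $(j,j,k)$ and $(j,k,j)$, and use $\Gamma^k_{jj}=0$. For (iii), subtract those with indices $(i,j,k)$ and $(i,k,j)$.
\end{proof}

Let $\D$ be the half-plane $\{t\geq0\}$ or a trapezoid
\begin{equation}\label{trap}
\D=\{(t,x):0\le t<T,\ x\in I_t\},\qquad I_t=\{x:|x-x_0|<R-ct\},\qquad cT\le R.
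\end{equation}

\begin{definition}[Entropy mv solution]
Let $\mu_{(t,x)}$ and $\mu^0_x$ be measurable families of probability measures supported in a fixed compact set. We say that $\mu$ satisfies the entropy inequality for $(\eta,q)$ on $\D$, with initial measure $\mu^0$, if
\begin{equation}\label{ei}
\iint_\D\big(\partial_t\psi\,\langle\mu,\eta\rangle+\partial_x\psi\,\langle\mu,q\rangle\big)\,dx\,dt+\int\psi(0,x)\langle\mu^0_x,\eta\rangle\,dx\ge0
\end{equation}
for all nonnegative $\psi\in C^1_c(\D)$. It is an entropy mv solution in an open ball $\Ob\subset\Omega$ if the compact set lies in $\Ob$ and \eqref{ei} holds for every convex entropy pair on $\Ob$.
\end{definition}

Affine entropies are convex, so an entropy mv solution satisfies the conservation law on average.

\subsection{Temple systems}

\begin{definition}[Temple system]\label{def:temple}
Let $\B=[0,1]^n$, let $\Phi$ be a smooth diffeomorphism from a neighborhood of $\B$ into $\Omega$, and let $\Y=\Phi(\B)$. We call \eqref{pde} a Temple system on $\Y$ if
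\begin{itemize}
\item[(T1)] $w=\Phi^{-1}(y)$ are Riemann coordinates: $\Phi_i:=\partial_i\Phi$ is parallel to $r_i$;
\item[(T2)] the speeds are separated: $\max_\Y\lambda_i<\min_\Y\lambda_{i+1}$ for $i<n$;
\item[(T3)] on $\Y$, each field is a line field or is linearly degenerate.
\end{itemize}
The fields that are not line fields are then called contact fields.
\end{definition}

Condition (T2) holds automatically on small boxes. We identify a state with its coordinates $w$, and write $w[i,a]$ for $w$ with $w_i$ replaced by $a$. Let $\Lambda_i(a,w)$ be the arclength average of $\lambda_i$ on the $i$-curve between $w[i,a]$ and $w$. It is a smooth function, and by (T3) it is the Rankine--Hugoniot speed of these two states. In \eqref{trap} we fix $c>0$ with $c\ge\max_{i,\Y}|\lambda_i|$.

Entropies like those of the next lemma are classical, see \cite{Se,FT,ADR}. We include the construction because we need its precise form.

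\begin{lemma}[Kruzhkov pairs]\label{lem:e}
There are smooth functions $\rho_i>0$ on $\B$ and $m_i>0$ on $[0,1]\times\B$ such that $e_i(a,w):=(w_i-a)m_i(a,w)$ is, for each $a$, an entropy with flux $\Lambda_ie_i$. Moreover:
\begin{itemize}
\item[(i)] For a line field, $\Phi(w)-\Phi(w[i,a])=e_i(a,w)\,(\Phi_i/\rho_i)(w[i,a])$.
\item[(ii)] For a contact field, $m_i=\rho_i$, and $(w_i-a)^2\rho_i$ is an entropy with flux $\lambda_i(w_i-a)^2\rho_i$.
\item[(iii)] All these entropies are affine along the lines of every line field.
\end{itemize}
\end{lemma}

\begin{proof}
Put $F=f\circ\Phi$, so that $\partial_iF=\lambda_i\Phi_i$. Equality of mixed derivatives gives, for $i\ne j$,
\[
\partial_j\Phi_i=\gamma_{ij}\Phi_i+\gamma_{ji}\Phi_j,\qquad\gamma_{ij}=\frac{\partial_j\lambda_i}{\lambda_j-\lambda_i}.
\]
For distinct $i,j,k$, the $\Phi_i$-component of $\partial_k\partial_j\Phi_i$ is $\partial_k\gamma_{ij}+\gamma_{ij}\gamma_{ik}$. Hence $\partial_k\gamma_{ij}=\partial_j\gamma_{ik}$. By the Poincar\'e lemma there is $\rho_i>0$ with $\partial_j\rho_i=\gamma_{ij}\rho_i$ for all $j\neq i$.

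A smooth pair is an entropy pair exactly when $\partial_kq=\lambda_k\partial_k\eta$ for all $k$. If $\partial_i\lambda_i=0$, the pair $(\theta(w_i)\rho_i,\lambda_i\theta(w_i)\rho_i)$ satisfies these equations for every smooth $\theta$. This settles contact fields.

For a line field, let $P=(\Phi_i/\rho_i)(w[i,a])$ and define $e=e_i$ by (i). Then $e/(w_i-a)$ is smooth and positive. With $q=\Lambda_ie$ we have
\[
\Phi(w)=\Phi(w[i,a])+eP,\qquad F(w)=F(w[i,a])+qP.
\]
Differentiating in $w_i$ gives $\partial_iq=\lambda_i\partial_ie$. For $j\ne i$, the vector $\partial_jP$ is parallel to $\Phi_j(w[i,a])$. Modulo this direction, differentiating in $w_j$ gives $\Phi_j\equiv(\partial_je)P$ and $\lambda_j\Phi_j\equiv(\partial_jq)P$. Thus $\partial_jq=\lambda_j\partial_je$.

For (iii), let $j$ be a line field. The case $j=i$ follows from (i). If $j\ne i$, the entropy vanishes on $\{w_i=a\}$, which is a union of $j$-lines, so $g_j=0$ there. By Lemma \ref{lem:hess}(ii), $g_j=0$ along every $i$-curve.
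\end{proof}

\begin{definition}[Kruzhkov mv solution]
A family $\mu$ supported in $\Y$, with $\mu^0$ supported in $\Y$, is a Kruzhkov mv solution if it satisfies \eqref{ei} for the pairs $(|e_i(a,\cdot)|,\Lambda_i(a,\cdot)|e_i(a,\cdot)|)$, for all $i$ and all $a\in[0,1]$.
\end{definition}

If all fields are line fields, Lemmas \ref{lem:hess}(i) and \ref{lem:e}(iii) show that $e_i$ is affine in $y$. The Kruzhkov pairs are then convex.

For $y_0=\Phi(w^0)$ of bounded variation and an open interval $I$, define the variation and the transversal interaction potential by
\[
V_I(y_0)=\sum_i|Dw^0_i|(I),\qquad Q_I(y_0)=\sum_{i<j}\big(|Dw^0_j|\otimes|Dw^0_i|\big)\{(x,x')\in I^2:x<x'\}.
\]

\begin{theorem}[Concentration for Temple systems]\label{thm:main}
Let \eqref{pde} be a Temple system on $\Y$, and let $y_0:\R\to\Y$ have bounded variation. There is a global weak solution $y$, with values in $\Y$, such that $\delta_y$ satisfies \eqref{ei} for all Kruzhkov pairs and all convex pairs. It has the following properties, where $\mu$ is any Kruzhkov mv solution on a trapezoid \eqref{trap}.
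\begin{itemize}
\item[(i)] If $\mu^0_x=\delta_{y_0(x)}$, then $\mu_{(t,x)}=\delta_{y(t,x)}$ a.e. in $\D$.
\item[(ii)] For every $V>0$ there are $\varepsilon_V,C_V>0$, depending only on $V$ and the system, such that the following holds. If $V_{I_0}(y_0)<V$ and $Q_{I_0}(y_0)<\varepsilon_V$, then for any $\mu^0$ and a.e. $t<T$,
\begin{equation}\label{stab}
\int_{I_t}\langle\mu_{(t,x)},|\cdot-\,y(t,x)|\rangle\,dx\le C_V\int_{I_0}\langle\mu^0_x,|\cdot-\,y_0(x)|\rangle\,dx.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
The proof is given in Appendix \ref{app}. The existence of $y$ is classical, and the new assertions are (i) and (ii). For $n=1$ we have $Q=0$, and the proof gives $C_V=1$. By density of BV data, one recovers Theorem 1 of \cite{MWHL} for smooth fluxes.
\end{remark}

\begin{remark}[Examples]\label{rem:ex}
Consider the polynomial system
\begin{equation}\label{leroux}
\partial_ty_k+\partial_x(y_1y_k-y_{k+1})=0,\qquad k=1,\dots,n,\qquad y_{n+1}=0.
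\end{equation}
It is the Burgers equation for $n=1$ and the Leroux system for $n=2$. Let $y_k$ be the $k$-th elementary symmetric function of $w$, and $P(a)=\prod_k(a-w_k)$. Then \eqref{leroux} reads $\partial_tP+\partial_x((a+y_1)P)=0$. Hence $\lambda_i=w_i+y_1$, and all fields are line fields. On any box satisfying (T2), rescaled to $\B$, we obtain a Temple system. Before rescaling, $\Lambda_i=a+y_1$, and $e_i=P(a)$ up to a factor depending only on $a$. Other standard examples, on suitable boxes, are Langmuir chromatography and the Aw--Rascle--Zhang traffic model away from vacuum.
\end{remark}

\section{A convex optimization approach for Temple systems}\label{sec:gmp}

In this section the assumptions of Theorem \ref{thm:main} hold, and $\D$ is a trapezoid with $x_0=0$ and $cT<R$. No lateral boundary data are needed on such a domain. We write $w^\ast=\Phi^{-1}(y)$.

\subsection{Moment constraints for the mv solution}

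As in \cite{MWHL}, we treat the entropy parameter $a$ as a variable and remove absolute values by splitting measures. The unknowns are nonnegative measures $\nu$ on $\K=\overline\D\times\B$ and $\vartheta_i^\pm$ on
\[
\K_i^\pm=\{(t,x,w,a)\in\K\times[0,1]:\pm(w_i-a)\ge0\}.
\]
Let $b=(T-t)((R-ct)^2-x^2)$. Let $\mathcal P$ be the set of products of powers of $t$, $T-t$, $R-ct\pm x$, $a$ and $1-a$. The constraints are
\begin{gather}
\text{the $(t,x)$-marginal of $\nu$ is $dt\,dx$},\qquad\vartheta_i^++\vartheta_i^-=\nu\otimes da,\label{c1}\\
\int(\partial_t\psi+\Lambda_i\partial_x\psi)\,e_i\,d(\vartheta_i^+-\vartheta_i^-)+\int_0^1\!\!\int_{I_0}\psi(0,x,a)\,|e_i(a,w^0(x))|\,dx\,da\ge0,\label{c2}
\end{gather}
for all $i$ and all $\psi=bp$ with $p\in\mathcal P$. The identities \eqref{c1} are imposed on each monomial.

We may multiply $e_i$ by a positive smooth function of $a$. For \eqref{leroux} this makes the integrands against $\vartheta_i^\pm$ polynomial. If they are not polynomial, we replace each of them by a sequence of polynomials converging to it uniformly from above, which gives an equivalent countable family of constraints. In both cases \eqref{c1}--\eqref{c2} is a GMP with polynomial data on polytopes.

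\begin{lemma}[No relaxation gap]\label{lem:gap}
The constraints \eqref{c1}--\eqref{c2} have exactly one solution, and for it $\nu=dt\,dx\,\delta_{w^\ast(t,x)}$.
\end{lemma}

\begin{proof}
This $\nu$, with the restrictions of $\nu\otimes da$ to $\K_i^\pm$, is feasible by Theorem \ref{thm:main}. Indeed, $bp$ extended by zero is a nonnegative Lipschitz test function.

Conversely, \eqref{c1} gives $\nu=dt\,dx\,\mu_{(t,x)}$ and $e_i\,d(\vartheta^+_i-\vartheta^-_i)=|e_i|\,d\nu\,da$. By Handelman's theorem \cite{Ha}, a polynomial that is positive on $\overline\D\times[0,1]$ is a nonnegative combination of elements of $\mathcal P$. By density, \eqref{c2} holds for every nonnegative $p\in C^1$. Take $p=\theta(a)\psi(t,x)/b$, with $\theta\ge0$ and $0\le\psi\in C^1_c(\D)$, and let $\theta$ approach a Dirac mass. This shows that $\mu$ is a Kruzhkov mv solution, so Theorem \ref{thm:main}(i) identifies $\nu$. It also determines $\vartheta_i^\pm$, because $\{w_i=a\}$ is negligible for $\nu\otimes da$.
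\end{proof}

\subsection{Relaxations and recovery of the solution}

Describe each polytope by its affine inequalities and a redundant ball constraint. The relaxation of order $d$ replaces each measure by a linear functional on the polynomials of degree at most $2d$. It keeps the constraints of degree at most $2d$, and requires the moment and localizing matrices to be positive semidefinite \cite{Las}. Let $\ell_d$ be the functional that replaces $\nu$. Define polynomials $w_i^d(t,x)$ of degree at most $d$ by the linear equations
\[
\iint_\D w_i^d\,p\,dx\,dt=\ell_d(w_i\,p)\qquad\text{for all }p\in\R[t,x]\text{ with }\deg p\le d .
\]

\begin{theorem}[Convergence of the moment-SOS hierarchy]\label{thm:sdp}
For a Temple system and a datum of bounded variation, every relaxation is feasible. For any choice of feasible points and every polynomial $p$,
\[
\ell_d(p)\to\iint_\D p(t,x,w^\ast(t,x))\,dx\,dt,\qquad\text{and}\qquad w^d\to w^\ast\ \text{ in }L^2(\D).
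\]
\end{theorem}

\begin{proof}
Feasibility follows from Lemma \ref{lem:gap}. The first limit is obtained by the standard argument of \cite{Las,MWHL}. The masses are bounded by \eqref{c1}, so the ball constraint bounds each pseudo-moment uniformly for large $d$. Any pointwise limit of a subsequence is nonnegative on the quadratic modules of the polytopes, and is thus represented by measures, by Putinar's theorem \cite{Pu}. These measures satisfy \eqref{c1}--\eqref{c2}, and Lemma \ref{lem:gap} identifies them.

Next, $0\le\ell_d((w_i-w_i^d)^2)=\ell_d(w_i^2)-\|w^d_i\|_{L^2}^2$, so $\limsup\|w_i^d\|_{L^2}\le\|w_i^\ast\|_{L^2}$. By the first limit, $w_i^d\to w_i^\ast$ weakly. The convergence is therefore strong.
\end{proof}

\section{The limits of concentration}\label{sec:limits}

\subsection{The Riemann problem outside the Temple class}

\begin{theorem}[Failure of concentration for one shock]\label{thm:neg}
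Let each field be genuinely nonlinear or linearly degenerate in an open ball $\Ob\subset\Omega$. Assume one of the following:
\begin{itemize}
\item[(a)] some genuinely nonlinear field $j$ has $(Dr_j)r_j\ne0$ at some point of $\Ob$;
\item[(b)] all fields are genuinely nonlinear, and $l_i\cdot[r_j,r_k]\neq0$ at some point of $\Ob$ for some distinct $i,j,k$.
\end{itemize}
Then there are arbitrarily close states $y_L,y_R\in\Ob$, joined by a Lax shock, whose Riemann problem has infinitely many entropy mv solutions in $\Ob$ that are not Dirac.
\end{theorem}

For the isentropic and the full Euler equations, the acoustic eigenvectors are parallel to $(1,\lambda_j,\dots)$ in the conserved variables. Their genuine nonlinearity therefore implies (a).

We use two classical facts. First, the states joined to a given state by one admissible $k$-wave form a $C^2$ curve tangent to $r_k$, with $C^2$ dependence on the given state \cite{Lax}. Second, a sufficiently weak Lax shock $(y_L,y_R,\sigma_0)$ of a genuinely nonlinear field $j$ has a viscous profile
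\[
U'=f(U)-\sigma_0U-\beta_0,\qquad U(-\infty)=y_L,\quad U(+\infty)=y_R,\quad\beta_0=f(y_L)-\sigma_0y_L.
\]
As the strength tends to zero, the unit tangent of $U$ is uniformly close to one of $\pm r_j(y_L)$; see \cite{MP} and \cite[Section 4]{BB}. In particular, $U$ has small length, and $\lambda_j(U)$ decreases through $\sigma_0$.

\begin{proof}[Proof of Theorem \ref{thm:neg}]
We may replace $\Ob$ by any smaller ball, since convex pairs restrict to it. The idea is to average two functions that violate the Rankine--Hugoniot condition by opposite amounts.

\step{First step: Entropy balance along a profile}
Let $\beta(\xi)$ be a step function with jumps $S_k$ at finitely many points $\xi_k$. Let $u$ be a Lipschitz solution in $\Ob$ of
\begin{equation}\label{prof}
u'=f(u)-\sigma u-\beta(\xi),
\end{equation}
converging exponentially to states $u_\pm\in\Ob$ at $\pm\infty$. Mollify a convex pair to $(\eta^\epsilon,q^\epsilon)$. Then $\eta^\epsilon$ is convex and $Dq^\epsilon-D\eta^\epsilon Df=O(\epsilon)$ locally. Put $G=q-\sigma\eta$ and $G^\epsilon=q^\epsilon-\sigma\eta^\epsilon$.

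Between the points $\xi_k$, the function $G^\epsilon(u)-D\eta^\epsilon(u)u'$ has derivative $-D^2\eta^\epsilon(u',u')+O(\epsilon)|u'|$. At $\xi_k$ it jumps by $D\eta^\epsilon(u(\xi_k))S_k$. Hence
\begin{equation}\label{bal}
G^\epsilon(u_+)-G^\epsilon(u_-)\le\sum_kD\eta^\epsilon(u(\xi_k))S_k+O(\epsilon).
\end{equation}
With no jumps, this shows that weak Lax shocks satisfy all convex entropy inequalities. Rarefactions and contact discontinuities do so by \eqref{along}.

\step{Second step: Two functions with opposite defects}
Fix a weak Lax $j$-shock $(y_L,y_R,\sigma_0)$. Let $p^-$ be reached from $y_L$ by small waves of the families $1,\dots,j-1$. Let $p^+$ be a state from which $y_R$ is reached by small waves of the families $j+1,\dots,n$. Consider
\[
S=f(p^+)-f(p^-)-\sigma(p^+-p^-)
\]
as a function of the $n-1$ wave strengths and of $\sigma$. At the shock, its partial derivatives are nonzero multiples of $r_k(y_L)$ for $k<j$, of $r_k(y_R)$ for $k>j$, and of $y_R-y_L$. These vectors form a basis. Thus $p^\pm$ and $\sigma$ are $C^1$ functions of $S$ near $0$.

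Let $y^S(x/t)$ consist of these outer waves and of the jump from $p^-(S)$ to $p^+(S)$ at speed $\sigma(S)$. Suppose that $S\ne0$ and that, for every convex pair,
\begin{equation}\label{goal}
\sigma(S)=\sigma(-S),\qquad\sum_{S'=\pm S}\big(G(p^+(S'))-G(p^-(S'))\big)\le0.
\end{equation}
Then $\frac12(\delta_{y^S}+\delta_{y^{-S}})$ is an entropy mv solution. The two jumps have different defects, so $y^S\ne y^{-S}$ on a sector adjacent to them, and the solution is not Dirac. It tends to the shock as $S\to0$. It thus suffices to find arbitrarily small $S\neq0$ satisfying \eqref{goal}.

\step{Third step: Perturbation of the profile}
We claim that $\phi\mapsto\phi'-(Df(U)-\sigma_0)\phi$ has a bounded right inverse from $L^\infty$ to $W^{1,\infty}$. Let $P(\xi)$ be the matrix of eigenvectors at $U(\xi)$, and write $\phi=P\psi$. The operator becomes
\[
\psi\mapsto\psi'-\mathrm{diag}(\lambda_k(U)-\sigma_0)\psi+P^{-1}P'\psi.
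\]
Without the last term, a right inverse is
\[
(\mathcal Rz)_k(\xi)=\int_{\tau_k}^\xi\exp\Big(\int_\tau^\xi(\lambda_k(U)-\sigma_0)\Big)z_k(\tau)\,d\tau.
\]
Here $\tau_k=-\infty$ for $k<j$, $\tau_k=+\infty$ for $k>j$, and $\lambda_j(U(\tau_j))=\sigma_0$. The kernel is at most $1$, and its integral in $\tau$ is bounded uniformly in $\xi$. Since $\|P^{-1}P'\|_{L^1}$ is small, the equation $\psi=\mathcal R(z-P^{-1}P'\psi)$ is solved by contraction in $L^\infty$. This proves the claim.

By the implicit function theorem, \eqref{prof} has a solution $u[\sigma,\beta]\in W^{1,\infty}$ that is a $C^1$ function of $(\sigma,\beta)\in\R\times L^\infty$ near $(\sigma_0,\beta_0)$, with $u[\sigma_0,\beta_0]=U$. The equilibria $y_L$ and $y_R$ are hyperbolic. Hence, if $\beta$ is a step function, this solution converges exponentially at $\pm\infty$ to the unique nearby equilibria.

\step{Fourth step: Case (a)}
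Choose the shock in a region where $(Dr_j)r_j\ne0$. Then $U$ does not lie on a straight line, since $U''=(Df(U)-\sigma_0)U'$ would make that line a $j$-curve. So there are linearly independent chords $d_k=U(\zeta_k)-U(\xi_k)$, $k=1,2$. We orient them so that $\xi_1<\zeta_1$ and $\xi_2>\zeta_2$.

The linear form $\pi=D\sigma(0)$ vanishes on the $n-1$ eigenvectors listed in the second step, and $\pi(y_R-y_L)=-1$. The chords are almost parallel to $y_R-y_L$, so $\pi d_1<0<\pi d_2$.

For small $S_1,S_2$, put $S=S_1+S_2$ and $\beta^-(S)=f(p^-(S))-\sigma(S)p^-(S)$. Define
\begin{align*}
u&=u\big[\sigma(S),\ \beta^-(S)+S_11_{\xi>\xi_1}+S_21_{\xi>\xi_2}\big],\\
\tilde u&=u\big[\sigma(-S),\ \beta^-(-S)-S_11_{\xi>\zeta_1}-S_21_{\xi>\zeta_2}\big].
\end{align*}
Then $u$ joins $p^-(S)$ to $p^+(S)$, and $\tilde u$ joins $p^-(-S)$ to $p^+(-S)$. Given a small $\kappa_1>0$, we solve for $(S_1,S_2,\kappa_2)$ the equations
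\[
S_k=\kappa_k\big(\tilde u(\zeta_k)-u(\xi_k)\big)\quad(k=1,2),\qquad\sigma(S)=\sigma(-S).
\]
Their linearization at zero is $S_k=\kappa_kd_k$, $\pi(S_1+S_2)=0$, which is uniquely solvable. The implicit function theorem gives a solution with
\[
\kappa_2=-\frac{\pi d_1}{\pi d_2}\kappa_1+o(\kappa_1)>0,\qquad S=\kappa_1d_1+\kappa_2d_2+o(\kappa_1)\neq0.
\]
Add the inequalities \eqref{bal} for $u$ and $\tilde u$. Up to $O(\epsilon)$, the right-hand side is
\[
-\sum_k\kappa_k\big(D\eta^\epsilon(\tilde u(\zeta_k))-D\eta^\epsilon(u(\xi_k))\big)\big(\tilde u(\zeta_k)-u(\xi_k)\big),
\]
which is nonpositive by convexity. Letting $\epsilon\to0$ proves \eqref{goal}.

\step{Fifth step: Case (b)}
By case (a), we may assume that all fields are line fields. For a convex entropy, the $g_i$ are nonnegative measures. Shrink $\Ob$ so that each coefficient in Lemma \ref{lem:hess}(iii) is either identically zero or bounded away from zero, with $\alpha_i\neq0$.

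If the nonzero coefficients all have the same sign, then $g_i=0$. Otherwise one sign occurs exactly once, and the corresponding measure dominates those with the opposite sign. In both cases, after renaming the indices, there are $i\ne j$ with
\[
g_i\le Cg_j\qquad\text{for every convex entropy.}
\]
No constant $C$ in this step depends on the entropy.

Let $z,p$ lie in a sufficiently small ball $\Ob'$. By the inverse function theorem, $p$ is reached from $z$ by following the flows of the $r_k$, $k\ne j$, one after the other, and then the flow of $r_j$. By Lemma \ref{lem:hess}(ii), the first flows change the $g_j$-measure of a set by a bounded factor, and the last one does the same for $g_i$. For balls of small radius $\varrho$ we get
\[
g_i(B_\varrho(p))\le Cg_j(B_{C\varrho}(z)).
\]
Let $A$ be the essential infimum on $\Ob'$ of the density of the absolutely continuous part of $g_j$. Letting $\varrho\to0$ shows that $g_i\le CA\,dy$ on $\Ob'$, while $g_j\ge A\,dy$. For line fields $g_k=(r_k\cdot\nabla)^2\eta$. Since $\eta$ is continuous, it follows that $\eta''\ge A$ on every $j$-line of $\Ob'$, and $0\le\eta''\le CA$ on every $i$-line.

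Take the shock on a $j$-line in $\Ob'$. On this line the system is a scalar law whose flux $\varphi$ is strictly convex or concave. Integrating \eqref{along} by parts gives
\[
G(y_R)-G(y_L)=-\int|\varphi-\text{chord}|\,\eta''\le-A/C.
\]
If $i>j$, take $S=\theta r_i(y_R)$. Then $\sigma(S)=\sigma_0$, $p^-(S)=y_L$, and $p^+(S)=y_R+s\,r_i(y_R)$, where $\int_0^s(\lambda_i-\sigma_0)=\theta$. By \eqref{along}, with $\eta'$ the derivative along this $i$-line,
\[
G(p^+(S))-G(y_R)=\theta\,\eta'(0)+O(A\theta^2).
\]
The sum in \eqref{goal} is thus at most $A(C\theta^2-2/C)$, which is nonpositive for small $\theta$. If $i<j$, argue in the same way with $S=\theta r_i(y_L)$.
\end{proof}

We say that \emph{concentration holds at} $y_\ast$ if there is a ball $\Ob$ centered at $y_\ast$ with the following property: on the half-plane, every entropy mv solution in $\Ob$ with $\mu^0=\delta_{y_0}$ and $y_0\in BV$ is Dirac a.e. This definition involves convex entropies only.

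\begin{theorem}[Characterization]\label{thm:iff}
Let each field be genuinely nonlinear or linearly degenerate near $y_\ast$. Assume that all fields are genuinely nonlinear, or that Riemann coordinates exist near $y_\ast$, as they always do for $n=2$. Then concentration holds at $y_\ast$ if and only if \eqref{pde} is a Temple system on a neighborhood of $y_\ast$.
\end{theorem}

\begin{proof}
Sufficiency is the sixth step of Appendix \ref{app}. Conversely, suppose that concentration holds. By Theorem \ref{thm:neg}(a), all genuinely nonlinear fields are line fields near $y_\ast$. If all fields are genuinely nonlinear, Theorem \ref{thm:neg}(b) shows that each distribution $\ker l_i$ is involutive, and the Frobenius theorem provides Riemann coordinates. Hence (T1)--(T3) hold on a small box.
\end{proof}

\subsection{Data of unbounded variation}

Consider the Chaplygin gas
\begin{equation}\label{chap}
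\partial_t\rho+\partial_xm=0,\qquad\partial_tm+\partial_x\frac{m^2-1}{\rho}=0.
\end{equation}
It has Riemann coordinates $w_1=(m+1)/\rho$ and $w_2=(m-1)/\rho$, with $\lambda_1=w_2$ and $\lambda_2=w_1$. Both fields are linearly degenerate. For $0<\delta\le1$, it is a Temple system on the box $[1,1+\delta]\times[-1-\delta,-1]$.

\begin{theorem}[Bounded variation is needed]\label{thm:rough}
On each such box, \eqref{chap} has a Dirac initial measure $\delta_{y_0}$ and a non-Dirac mv solution that satisfies \eqref{ei} with equality for every entropy pair. The datum $y_0$ lies in $W^{s,1}_{\rm loc}$ for all $s<1$, and its variation outside $(-r,r)$ is $O(\log(1/r))$ as $r\to0$.
\end{theorem}

\begin{proof}
In the coordinates $w$, let $O=(1,-1)$, $A=(1+\delta,-1)$ and $B=(1,-1-\delta)$. Step data with these values evolve through finitely many contact discontinuities, which conserve every entropy. Jumps of $w_1$ move at speed $w_2$, and jumps of $w_2$ at speed $w_1$.

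In the background $O$, a set occupied by $A$ moves left at speed $1$, and a set occupied by $B$ moves right at speed $1$. Solving the crossing of two intervals shows that, after two such sets have crossed, each is advanced rigidly by $\theta$ times the measure of the other, where $\theta=\delta/(2+\delta)$.

Let $L_k=100^{-k}$ and fix an integer $N\ge100/\theta$. Define the combs
\[
E_k=(-1)^kL_k\bigcup_{i=0}^{N-1}\Big[1+\frac iN,\ 1+\frac{2i+1}{2N}\Big],\qquad k\ge0.
\]
Let $y_0$ equal $A$ on the even combs, $B$ on the odd combs, and $O$ elsewhere. Each comb has $2N$ jumps and $W^{s,1}$ norm $O(L_k^{1-s})$, which gives the stated regularity.

Fix $K$, and put $T_k=L_k/10$ for $k\geq-1$. We construct $\mu^K=\frac12(\delta_{y^1}+\delta_{y^2})$. Initially $y^1$ contains the combs $0,\dots,K+1$, and $y^2$ the combs $0,\dots,K$. Both evolve exactly, except at the times $T_K<\dots<T_0$. At these times we exchange their values on finitely many intervals, which leaves $\mu^K$ unchanged.

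All speeds have modulus between $1$ and $2$. So at time $T_k$ the combs of index at most $k$ have met nothing and are the same in $y^1$ and $y^2$. The material from the other combs lies in $|x|<L_k/4$ and is outgoing, with $A$ in $x<0$ and $B$ in $x>0$.

We claim that at time $T_k$ the outgoing sets of $y^1$ and $y^2$ on the side of $E_k$ have a symmetric difference of measure at least $L_{k+1}/2$. This is clear for $k=K$. Assume it for $k$. By exchanging values, we make the measures of these two sets differ by exactly $L_k/(2N\theta)\le L_{k+1}/2$. Before time $T_{k-1}$, the comb $E_k$ crosses this outgoing set and nothing else. Its two copies are then displaced relative to each other by $L_k/(2N)$, the width of one tooth. They are therefore disjoint, and they trail the remaining material of their type by more than $L_k/2$. Hence $y^1\ne y^2$ on an interval of length $L_k$, which proves the claim for $k-1$.

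In particular, for $10\le t\le11$, the functions $y^1$ and $y^2$ differ on an interval of length $1$ in a bounded region independent of $K$. Let $\pi^K_1,\dots,\pi^K_4$ be the masses that $\mu^K$ gives to the corners of the box. The integral of $1-\sum_l(\pi_l^K)^2$ over that region is at least $1/2$. By concavity, this bound passes to a weak-$*$ limit $\mu$ of a subsequence, so $\mu$ is not Dirac. The entropy equalities also pass to the limit, with initial measure $\delta_{y_0}$.
\end{proof}

\begin{remark}
Weak solutions of \eqref{chap} with values in the box are unique for all measurable data, because Lagrangian coordinates turn \eqref{chap} into the linear wave equation \cite{Wa}. Concentration is thus strictly stronger than uniqueness of bounded entropy solutions.
\end{remark}

\section{Conclusion}\label{sec:concl}

The concentration theorem and the convergent hierarchy of \cite{MWHL} extend to Temple systems with separated speeds and data of bounded variation. For the systems of Theorem \ref{thm:neg}, no collection of convex entropy inequalities determines the mv solution. Several questions are not settled here.
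\begin{itemize}
\item For $n\ge3$, we do not treat systems without Riemann coordinates that have a linearly degenerate field and whose genuinely nonlinear fields are all line fields.
\item We prove concentration for all BV data, but the Lipschitz estimate \eqref{stab} only when $Q$ is small.
\item Theorem \ref{thm:sdp} gives no rate of convergence, and we report no numerical experiments.
\end{itemize}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app}

We compare $\mu$ with a piecewise constant approximate solution $v^h$, written in the coordinates $w$. The sixth step supplies the sufficiency part of Theorem \ref{thm:iff}.

\step{First step: Front tracking}
Let $1/h$ be an integer, and let $v^h(0,\cdot)$ be a step function with values in $\B\cap(h\mathbb Z)^n$. Resolve each jump by changing the coordinates $1,\dots,n$ in this order. For a contact field $j$, use one front of speed $\lambda_j$.

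For a line field $j$, the system reduces on the line to a scalar law with flux $\varphi$, where $\varphi'=\lambda_j$ in arclength. Let $\varphi_h$ be its piecewise linear interpolant at the grid points. Take the lower convex envelope of $\varphi_h$ for an increasing jump, and the upper concave envelope for a decreasing jump. Use one front for each maximal segment of the envelope, with its slope as speed.

By (T2) the fronts are correctly ordered, and they satisfy the Rankine--Hugoniot condition exactly. When fronts meet, we resolve the new jump in the same way.

Let $\eta$ be an entropy that is convex along the lines of all line fields. Then at every front
\begin{equation}\label{prod}
[q]-\sigma[\eta]\le C\,\mathrm{Lip}(\eta)\,h^2 .
\end{equation}
Indeed, by \eqref{along} the left-hand side is zero for a contact field. For a line field it equals $\mp\int(\varphi-\text{chord})\eta''$, with the upper sign for an increasing jump. Moreover $\pm(\varphi_h-\text{chord})\geq0$ and $|\varphi-\varphi_h|\le Ch^2$.

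Attach $s/h$ \emph{tokens} of family $j$ to each $j$-front of strength $s=|[v_j^h]|$. At an interaction, the total strength of each family does not increase. So the outgoing tokens can be chosen among the incoming tokens of the same family, and the others are discarded. Join two tokens by an edge, written $\alpha\sim\beta$, if their families differ and the one of higher family is on the left. By (T2), no edge is ever created.

An interaction involving two families removes an edge. An interaction within one family either removes a token or involves jumps of a single sign. In the latter case exactly one front leaves. For instance, if the jumps increase, their chords form a concave polygon below $\varphi_h$, so the envelope is the total chord. Adjacent fronts of one contact field are parallel and do not meet. Each interaction thus lowers the number of edges and tokens, or else the number of fronts, which never exceeds the number of tokens. There are therefore finitely many interactions, and $v^h$ exists for all $t\ge0$.

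Sampling a right-continuous BV function at finitely many points increases neither $V$ nor $Q$. For fixed sampling points, rounding the values changes these quantities by $O(h)$. So we can choose $v^h(0,\cdot)\to w^0$ in $L^1_{\rm loc}$, along a sequence $h\to0$, with $V$ and $Q$ increased by at most $o(1)$.

By Helly's theorem, a subsequence of $\Phi(v^h)$ converges to a weak solution $y$. It is Lipschitz in time with values in $L^1_{\rm loc}$, and $V_\R(y(t))\le V_\R(y_0)$. There are $O(1/h)$ fronts at each time. By \eqref{prod}, $\delta_y$ satisfies \eqref{ei} for every entropy that is convex along the line fields. This covers the convex pairs and, by Lemma \ref{lem:e}(iii), the Kruzhkov pairs.

\step{Second step: Estimates at one front}
Fix $M\ge0$. We take $M=0$ except in the sixth step. For $v,w\in\B$, put
\[
E_i(v,w)=\begin{cases}\dfrac{|\Phi_i(v)|}{\rho_i(v)}\,|e_i(v_i,w)|&\text{for a line field},\\[2mm]
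|e_i(v_i,w)|+M(w_i-v_i)^2\rho_i(w)&\text{for a contact field}.\end{cases}
\]
This is an entropy in $w$, with flux $\Lambda_i(v_i,w)E_i$, and it is comparable to $|w_i-v_i|$. Hence $\sum_iE_i$ is comparable to $|\Phi(w)-\Phi(v)|$.

Consider a $j$-front with states $v^\pm$, speed $\sigma$ and strength $s$, and an arbitrary $w\in\B$. Write
\[
J_i^\pm=\big(\Lambda_i(v_i^\pm,w)-\sigma\big)E_i(v^\pm,w),\qquad d_i=|w_i-v_i^\pm|\quad(i\ne j).
\]
There are constants $\kappa,C_1>0$, depending only on the system and on $M$, such that
\begin{gather}
\mathrm{sign}(i-j)J_i^\pm\ge d_i/C_1,\qquad e^{-\kappa s}|J_i^-|\le|J_i^+|\le e^{\kappa s}|J_i^-|\qquad(i\ne j),\label{trans}\\
J_j^+-J_j^-\le C_1s\Big(h+\sum_{i\ne j}d_i\Big).\label{same}
\end{gather}
Estimate \eqref{trans} follows from (T2), since $J_i^+$ and $J_i^-$ differ at most through the factor $|\Phi_i(v^\pm)|/\rho_i(v^\pm)$.

To prove \eqref{same}, let $w'=v^-[j,w_j]$, so that $|w-w'|\le\sum_{i\ne j}d_i$. For a contact field, $\sigma=\lambda_j(w')$, and
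\[
J_j^+-J_j^-=\big(\lambda_j(w)-\lambda_j(w')\big)\big(E_j(v^+,w)-E_j(v^-,w)\big)\le Cs|w-w'|.
\]

For a line field, $J_j^\pm=|w_j-v_j^\pm|\,\chi(v_j^\pm,w)$, where $\chi$ is bounded in $C^2$ uniformly over all fronts. The function $a\mapsto|w_j-a|(\chi(a,w)-\chi(a,w'))$ has Lipschitz constant at most $C|w-w'|$. So replacing $w$ by $w'$ changes $J_j^+-J_j^-$ by at most $Cs|w-w'|$.

Now $w'$ lies on the line through $v^\pm$, and Lemma \ref{lem:e}(i) gives $E_j(v^\pm,w')=|\Phi(w')-\Phi(v^\pm)|$. At $w'$, the difference $J_j^+-J_j^-$ is therefore the production $[q]-\sigma[\eta]$ of the scalar Kruzhkov entropy centered at $w'$ on that line. By the computation giving \eqref{prod}, it is at most $Ch^2\le Csh$. This proves \eqref{same}.

\step{Third step: The weights}
Given $V>0$, set
\[
K=C_1^2e^{\kappa V},\qquad\varepsilon_V=\frac1{8K^2},\qquad L_V=e^{\kappa V}(1+2KV).
\]
Assume that $v^h(0,\cdot)$ has variation at most $V$ and potential at most $\varepsilon_V$. At all times there are then $N\le V/h$ tokens and at most $\varepsilon_V/h^2$ edges. The matrix $\mathcal T=(Kh\,1_{\alpha\sim\beta})$ has Frobenius norm at most $1/2$. Hence $\omega=\sum_{k\ge0}\mathcal T^k\mathbf 1$ is well defined, and
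\[
\omega_\alpha=1+Kh\sum_{\beta\sim\alpha}\omega_\beta,\qquad h\sum_\alpha\omega_\alpha\le h\sqrt N\,|\omega|_2\le2hN\le2V.
\]
All entries of $\mathcal T$ are nonnegative, so $\omega_\alpha$ does not increase when tokens or edges are removed.

Let $\mathcal A_i(t,x)$ consist of the tokens of family greater than $i$ to the left of $x$, and those of family less than $i$ to the right of $x$. Define
\[
W_i=X_iU_i,\qquad X_i=\exp(\kappa h\,\#\mathcal A_i),\qquad U_i=1+Kh\sum_{\beta\in\mathcal A_i}\omega_\beta .
\]
Then $1\le W_i\le L_V$, and $W_i$ does not increase across an interaction time.

Consider a $j$-front. Its tokens share a value $\bar\omega$ of $\omega$. The weight $W_j$ does not jump there, and $U_j=\bar\omega$, so $W_j\le e^{\kappa V}\bar\omega$. For $i<j$ we have $X_i^+=e^{\kappa s}X_i^-$ and $U_i^+=U_i^-+Ks\bar\omega$. By \eqref{trans}, $X_i^+J_i^+\le X_i^-J_i^-\le-d_i/C_1$. Therefore
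\[
W_i^+J_i^+-W_i^-J_i^-\le-Ks\bar\omega\,d_i/C_1 .
\]
For $i>j$ we have $U_i^-=U_i^++Ks\bar\omega$ and $X_i^-J_i^-\ge X_i^+J_i^+\ge d_i/C_1$, which gives the same bound. By the choice of $K$, these terms absorb the terms $d_i$ coming from \eqref{same}:
\begin{equation}\label{key}
\sum_{i=1}^n\big(W_i^+J_i^+-W_i^-J_i^-\big)\le C_1L_V\,s\,h\qquad\text{for all }w\in\B.
\end{equation}

\step{Fourth step: Stability inequality}
Define
\[
H(t,x,w)=\sum_iW_i\,E_i(v^h,w),\qquad G(t,x,w)=\sum_iW_i\,\Lambda_i(v_i^h,w)E_i(v^h,w).
\]
As $(t,x)$ varies, $(H,G)$ runs through finitely many entropy pairs. Both $\mu$ and $\delta_y$ satisfy \eqref{ei} for them, and this is the only property of $\mu$ that we use. By \eqref{key} and the monotonicity of the weights, for each fixed $w$,
\[
\partial_tH+\partial_xG\le\mathfrak m\qquad\text{in the sense of distributions on }\{t>0\}.
\]
Here $\mathfrak m$ is a measure carried by the fronts. It does not depend on $w$, and its mass per unit time is at most $C_1L_VVh$.

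Mollify in $(t,x)$ with a nonnegative kernel that averages over later times. The result $(H^\epsilon,G^\epsilon)$ is a finite combination of the same pairs, with smooth nonnegative coefficients. Apply \eqref{ei} to each pair, with test function $\psi$ times its coefficient, and add. This gives
\[
\iint\langle\mu,\partial_t\psi\,H^\epsilon+\partial_x\psi\,G^\epsilon\rangle+\int\psi(0,\cdot)\langle\mu^0,H^\epsilon(0,\cdot)\rangle\ge-\iint\psi\,\mathfrak m^\epsilon .
\]
Let $\epsilon\to0$, using dominated convergence on the left. Take $\psi=\theta(t)\zeta(R-ct-|x-x_0|)$, where $\zeta$ is a nondecreasing approximation of $1_{(0,\infty)}$ and $\theta$ approximates $1_{[0,t]}$. Since $|G|\le cH$, the terms containing $\zeta'$ are nonpositive. We obtain, for a.e. $t$,
\begin{equation}\label{approx}
\int_{I_t}\Big\langle\mu,\sum_iE_i(v^h,\cdot)\Big\rangle dx\le L_V\int_{I_0}\Big\langle\mu^0,\sum_iE_i(v^h(0,x),\cdot)\Big\rangle dx+C_1L_VVht .
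\end{equation}

Under the hypotheses of (ii), let $v^h(0,\cdot)$ approximate $w^0|_{I_0}$, extended by constants. Applied to $\delta_y$, inequality \eqref{approx} shows that $\Phi(v^h(t))\to y(t)$ in $L^1(I_t)$ for a.e. $t$. Applied to $\mu$, it then gives \eqref{stab}. For $n=1$ we have $W_1=1$ and $E_1=|\Phi(w)-\Phi(v)|$, so the constant is $1$.

\step{Fifth step: Large data}
We prove (i). Let $\tau$ be the largest time in $[0,T]$ such that $\mu=\delta_y$ a.e. in $\D\cap\{t<\tau\}$, and suppose that $\tau<T$.

On $\D\cap\{t\ge\tau\}$, both $\mu$ and $\delta_y$ satisfy their entropy inequalities with initial measure $\delta_{y(\tau)}$. For $\tau=0$ this is the hypothesis. For $\tau>0$, multiply the test function by a cutoff rising from $0$ to $1$ on $[\tau-\epsilon,\tau]$, and use the time continuity of $y$.

Let $V=V_\R(y_0)+1$. The sets $\{0<x'-x<\ell\}$ decrease to the empty set as $\ell\to0$. So there is $\ell>0$ such that $Q_I(y(\tau))<\varepsilon_V$ for every interval $I$ of length at most $\ell$, however large the jumps of $y(\tau)$ are. By (ii), $\mu=\delta_y$ on the trapezoid above each such interval contained in $I_\tau$. Countably many of these trapezoids cover $\D\cap\{\tau<t<\tau+\ell/(2c)\}$. This contradicts the choice of $\tau$, and Theorem \ref{thm:main} is proved.

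\step{Sixth step: Convex entropies near a state}
Let $y_\ast=\Phi(w_\ast)$ be interior to $\Y$, and suppose that $1\le W_i\le2$. Then $\sum_iW_iE_i(v,\cdot)$ is the maximum, over all choices of signs, of smooth entropies
\[
\eta=\sum_i\pm c_i\,e_i(v_i,\cdot)+MZ,\qquad Z=\sum_{k\text{ contact}}W_k(w_k-v_k)^2\rho_k,
\]
where the coefficients $c_i>0$ are bounded independently of $M$.

For a line field $j$, Lemma \ref{lem:e}(iii) gives $g_j(\eta)=0$. For a contact field $k$, the first sum contributes at least $-C_0$ to $g_k(\eta)$. Moreover $g_k(Z)=2W_k\rho_k/|\Phi_k|^2$ at $w=v$, so $g_k(Z)\ge c_0>0$ when $v$ and $w$ lie in a small neighborhood $\mathcal N$ of $w_\ast$. Fix $M=C_0/c_0$. By Lemma \ref{lem:hess}(i), for $v\in\mathcal N$ the entropy $\sum_iW_iE_i(v,\cdot)$ is convex on every ball contained in $\Phi(\mathcal N)$.

Next choose $V$ so small that $L_V\le2$. Choose a closed box $\B'$ around $w_\ast$, interior to $\mathcal N$, whose side lengths sum to less than $V/2$. Finally choose a ball $\Ob\subset\Phi(\B')$ centered at $y_\ast$.

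Let $y_0$ be a BV datum with values in $\Ob$. Each coordinate of $v^h$ stays between its extreme initial values. So $y$ takes values in $\Phi(\B')$, and $v^h$ takes values in $\mathcal N$ for small $h$. Each jump of $y(\tau)$ contributes less than $V/2$ to the variation. Hence $V_I(y(\tau))<V$ and $Q_I(y(\tau))<\varepsilon_V$ on all sufficiently short intervals $I$. Above such intervals, all the pairs $(H,G)$ are convex on $\Ob$. The fourth and fifth steps therefore apply to any entropy mv solution in $\Ob$ with $\mu^0=\delta_{y_0}$, and give $\mu=\delta_y$. Thus concentration holds at $y_\ast$. \qed

\end{document}
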